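# An entropy formula for multistage regression in models closed under maximum and minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are drawn at random, metric entropy determines the minimax rate of nonparametric regression. We prove a counterpart for adaptively chosen covariates. Consider a class of $[0,1]$-valued functions that is closed under pointwise maximum and minimum, observed in Gaussian noise and estimated in $L_2(\mu)$ for a known $\mu$. Assume that the design space is finite, or that the class is pointwise closed and has finite bracketing numbers. Then the best sequential design needs $\sup_h H(h,\varepsilon)/h^2$ observations for accuracy $\varepsilon$, up to powers of $\log(1/\varepsilon)$ in the sample size and in the accuracy. Here $H(h,\varepsilon)$ is the largest $\varepsilon$-packing entropy of a subclass of uniform diameter at most $h$. Polylogarithmically many stages suffice. Under total boundedness and a truncation property, we also bound the cost of $k$ stages by an iterated form of Le Cam's entropy equation. For every fixed $k$ and the uniform measure on $[0,1]^d$, this bound is sharp up to logarithms for monotone sets when $d\ge2$ and for isotonic regression when $d\ge4$.

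## 1. Introduction

A multistage design spends its budget in instalments. In its simplest form it has two steps:

1. Take a pilot sample and find out where the regression function is still uncertain.
2. Concentrate the remaining observations there.

Sometimes this improves the rate of convergence, and sometimes no adaptive design can. Earlier work on when it does falls into three groups.

(1) Faster rates were obtained by Lan, Banerjee and Michailidis (2009) for a change-point, by Tang, Banerjee and Michailidis (2011) for the root of a monotone function, and by Belitser, Ghosal and van Zanten (2012) for a mode. Mallik, Banerjee and Michailidis (2014), henceforth MBM, developed a common theory of rates and limit laws for two-stage M-estimators. They associate acceleration with targets that are local features of the model, and they suggest that it should also occur in classification with several covariates. Their theorems analyze a given procedure and do not say what the best design can achieve.

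(2) Estimation of the whole function has been studied one class at a time. Castro, Willett and Nowak (2005) found no gain for Hölder classes and a polynomial gain for piecewise constant functions. Hall and Molchanov (2003) and Castro and Nowak (2008) treated boundaries, and Bull (2013) treated certain spatially inhomogeneous classes. Gaillard, Gerchinovitz and de Montbrun (2023) treated noiseless monotone functions of one variable.

(3) For random designs there is a general answer: the rate solves $n\varepsilon^2\asymp H(\varepsilon)$ for a suitable metric entropy $H$ (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999; Prasadan and Neykov, 2024). General results for adaptive designs have a different scope. Kulkarni, Mitter and Tsitsiklis (1993) allow arbitrary binary questions. Linial and Saks (1985) identify an order ideal exactly from noiseless queries. Hanneke and Yang (2015) study classification under the worst covariate distribution. The upper and lower bounds of Foster, Kakade, Qian and Rakhlin (2021) differ by an entropy factor, which is polynomial in $1/\varepsilon$ for typical nonparametric models.

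Is there an analogue of Le Cam's equation for adaptive designs? Entropy cannot suffice for arbitrary classes, because a single narrow spike is easy to describe and hard to find. We show that it does suffice, under the regularity conditions in the abstract, for every class closed under maximum and minimum. Examples include isotonic functions on a partial order, Lipschitz functions on a metric space, star-shaped regression and ordered parametric families. Up to logarithms, the optimal sequential sample size is
$$
\sup_{0<h\le1}\frac{H(h,\varepsilon)}{h^2}.
$$
To our knowledge, no such characterization was available even for isotonic regression on a general finite partial order.

The formula shows that the target need not be local for acceleration to occur. What matters is whether the many competing functions differ slightly everywhere or substantially on small sets.

Section 2 states the general results. They are illustrated on a change-point model (Section 3), on multivariate isotonic regression (Section 4) and on classification (Section 5). Proofs are in the Appendix.

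## 2. Problem formulation and general results

Let $(\mathcal X,\mu)$ be a known probability space, and write $\|\cdot\|$ for the $L_2(\mu)$ norm. Let $\mathcal F$ be a nonempty class of measurable functions from $\mathcal X$ to $[0,1]$. An observation at a chosen point $x$ is
$$
Y=f(x)+\sigma\zeta ,
$$
where $f\in\mathcal F$ is unknown, $\sigma>0$ is known, and the errors $\zeta$ are independent standard normal variables. Points may be repeated.

A *$k$-stage procedure with budget $n$* selects $k$ successive batches of points, at most $n$ points in total, and returns an estimate $\hat f$. Each batch may depend on earlier data and on external randomization. Let $N_k(\varepsilon)$ be the least budget for which
$$
\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2\le\varepsilon^2
$$
can be achieved. The fully sequential sample size is $N_\infty(\varepsilon)=\min_kN_k(\varepsilon)$.

Call $\mathcal F$ a *lattice* if it contains the pointwise maximum $f\vee f'$ and minimum $f\wedge f'$ of any two of its members. Define
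$$
H(h,\eta)=\sup\Big\{\log M:\ f_1,\dots,f_M\in\mathcal F,\ \ \|f_i-f_j\|>\eta,\ \ \sup_{\mathcal X}|f_i-f_j|\le h\ \ (i\ne j)\Big\},
$$
$$
\Lambda_\delta(\eta)=\sup_{\delta\le h\le1}\frac{H(h,\eta)}{h^2},\qquad \Lambda(\eta)=\sup_{0<h\le1}\frac{H(h,\eta)}{h^2}.
$$
Thus $H(1,\eta)$ is the usual packing entropy, and $H(h,\eta)=0$ for $h\le\eta$.

Throughout, $0<\varepsilon\le1$ and $L=\log(e/\varepsilon)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma$.

**Theorem 1.** *Let $\mathcal F$ be a lattice. Suppose that either*

*(a) $\mathcal X$ is finite, or*

*(b) $\mathcal F$ is closed in the topology of pointwise convergence and has finite $L_2(\mu)$ bracketing numbers.*

*Then, with $k=\lceil CL^6\rceil$,*
$$
4\sigma^2\Lambda(8\varepsilon)\ \le\ N_\infty(\varepsilon)\ \le\ N_k(\varepsilon)\ \le\ CL^8\,\Lambda\Big(\frac{\varepsilon}{CL^3}\Big).
$$

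The proof is in Section A.2. The constants do not depend on $\mathcal F$, on $\mu$ or on the size of $\mathcal X$. The lower bound is a standard use of Fano's inequality and holds for every class. The substance of the theorem is that lattices attain it.

Theorem 1 gives a criterion for acceleration. Suppose that $H(1,\varepsilon)\asymp\varepsilon^{-\rho}$ with $\rho>0$. Independent sampling from $\mu$ then needs of order $\varepsilon^{-\rho-2}$ observations (Yang and Barron, 1999). A sequential design improves this exponent if and only if $\Lambda(\varepsilon)=O(\varepsilon^{-\rho-2+\tau})$ for some $\tau>0$. The only obstruction is therefore a packing of nearly full entropy whose members differ nowhere by much more than $\varepsilon$.

To treat a prescribed number of stages, we use a truncation property.

**(T)** For all $a\le b$ in $\mathcal F$ and all $h>0$, there is $\beta\in\mathcal F$ such that $a\le\beta\le a+h$ everywhere and $\beta\ge b$ on $\{b-a\le h\}$.

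Consider the class of all measurable $[0,1]$-valued functions satisfying a given system of inequalities $f(x)-f(y)\le\varrho(x,y)$. It is a lattice, and it satisfies (T) with $\beta=b\wedge(a+h)$. This covers order constraints, Lipschitz constraints and their combinations. A lattice whose members take values in a fixed two-point set also satisfies (T), with $\beta=a$ or $\beta=b$.

**Theorem 2.** *Let $\mathcal F$ be a lattice that satisfies (T) and is totally bounded in $L_2(\mu)$. For any $k\ge1$ and any $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_k=\varepsilon$, there is a $k$-stage procedure with maximum risk at most $\varepsilon^2$ and stage sizes*
$$
n_j=1+\Big\lfloor CL^4\,\frac{\varepsilon_{j-1}^2}{\varepsilon_j^2}\,\Lambda_{\varepsilon_{j-1}}\Big(\frac{\varepsilon_j}{CL^2}\Big)\Big\rfloor .
$$
*In particular, $N_k(\varepsilon)\le k+CkL^4\varepsilon^{-2/k}\Lambda(\varepsilon/(CL^2))$.*

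The proof is in Section A.3. Under these assumptions, $\lceil L\rceil$ stages already attain the lower bound of Theorem 1 up to logarithms.

If logarithms are ignored, Theorem 2 says that stages of size $n$ achieve the accuracies given by the recursion
$$
n\varepsilon_j^2=\sup_{\varepsilon_{j-1}\le h\le1}\Big(\frac{\varepsilon_{j-1}}h\Big)^2H(h,\varepsilon_j),\qquad\varepsilon_0=1. \tag{2.1}
$$
The first step of (2.1) is the classical equation $n\varepsilon_1^2=H(1,\varepsilon_1)$. Its fixed-point equation is $n=\Lambda(\varepsilon)$, which is the sequential lower bound.

**Remark 1.** Closure under one of the two operations is not enough. On $M$ equally weighted points, take the zero function and the $M$ indicators of single points. This class is closed under minimum and has $\Lambda\le\log(M+1)$. Under $f=0$, some point is sampled at most $n/M$ times on average. The two-point bound then gives $N_\infty(\varepsilon)\ge cM$ at $\varepsilon^2=1/(100M)$.

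Some logarithmic factor is also unavoidable. For the two constant functions $0$ and $1$, we have $\Lambda\le\log2$ while $N_\infty(\varepsilon)\asymp L$ as $\varepsilon\to0$.

Both upper bounds follow the same plan.

1. Fix a prior. In a lattice, its pointwise quantiles belong to the model. Cut the unknown function into slices between consecutive quantiles. At each point, a slice departs from its baseline with probability at most some $q$.
2. Show that such a slice can be described with about $q$ times the entropy of the relevant subclass. The maximum of $1/q$ independent copies is still in the model, so one description of that maximum can be shared among all the copies.
3. Show that sampling soon exhausts what this description can predict about future responses.
4. Pass from Bayes risk to maximum risk.

Step 2 is the main new ingredient. It borrows the decoding rule of the count-min sketch (Cormode and Muthukrishnan, 2005) and the direct-sum inequality used by Bar-Yossef et al. (2004). Step 3 follows the information arguments of Russo and Van Roy (2016) and Dong and Van Roy (2018). Step 4 is the usual minimax duality, as in Bubeck et al. (2015).

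Under (T), the Bayes design samples in proportion to the posterior variance plus a constant, in the spirit of MacKay (1992). Without (T), the informative points may lie outside the support of $\mu$, and a matching argument is used to find them.

## 3. A change-point with fainting signal

Let $\mu$ be uniform on $[0,1]$, and let $f_\theta(x)=\Delta1[x>\theta]$ for $\theta\in[0,1]$. The jump $\Delta=n^{-\xi}$ is known, and $0\le\xi<1/2$.

This is a two-valued lattice, with $H(h,\eta)=0$ for $h<\Delta$ and $H(1,\eta)\le\log(1+\Delta^2/\eta^2)$. Fix $k$, and apply Theorem 2 with $\varepsilon_j^2=\Delta^2\{(\log n)^6/(n\Delta^2)\}^j$ for $j\ge1$. Each stage then uses $O(n/\log n)$ observations. Projecting $\hat f$ onto the model gives, for large $n$,
$$
\sup_\theta E|\hat\theta-\theta|\le4(\log n)^{6k}\,n^{-k(1-2\xi)} .
$$
For $k=2$, the exponent is the supremum of the exponents obtained by MBM, who also estimate the two levels and derive a limit law. Here it comes from (2.1) and a packing count.

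## 4. Isotonic regression with several covariates

Let $\mu$ be uniform on $[0,1]^d$. Let $\mathcal M_d$ be the class of Borel functions with values in $[0,1]$ that are nondecreasing in each coordinate, and let $\mathcal S_d$ consist of its $\{0,1\}$-valued members. Both are lattices satisfying (T).

For $d\ge3$ and a uniform design, the minimax risk over $\mathcal M_d$ has order $n^{-1/d}$ (Han et al., 2019; Deng and Zhang, 2020). Put
$$
\gamma_0=0,\qquad \gamma_k=\frac1d+\frac1{d^2}+\dots+\frac1{d^k}.
$$

**Theorem 3.** *Let $\mathcal F=\mathcal S_d$ with $d\ge2$, or $\mathcal F=\mathcal M_d$ with $d\ge4$. For each $k\ge1$ and all sufficiently small $\varepsilon$,*
$$
c\,\varepsilon^{-2/\gamma_k}\le N_k(\varepsilon)\le CL^{5d}\,\varepsilon^{-2/\gamma_k},
$$
*where $c$ and $C$ depend on $d$, $k$ and $\sigma$.*

The proof is in Section A.4. The $k$-stage minimax risk is thus $n^{-\gamma_k}$ up to logarithms, and no step of (2.1) can be improved polynomially in general. Every additional stage improves the exponent, although $\mathcal M_d$ is convex and the target is the entire function. For $d=4$, the first three exponents are $1/4$, $5/16$ and $21/64$.

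## 5. A classification problem

Suppose now that $Y$ is Bernoulli with mean $f(x)$, and that all members of $\mathcal F$ take values in $[1/4,3/4]$. Theorems 1 and 2 remain valid with other constants, because normality enters their proofs in only three places:

- Lemma 2, which also covers bounded responses;
- a tail bound for averages, which Hoeffding's inequality replaces;
- the bound $C(f(x)-f'(x))^2$ on Kullback–Leibler divergence, which holds for Bernoulli means in this range.

Take $f=\frac14+\frac121_A$ with $1_A\in\mathcal S_d$ and $d\ge2$, and let the test covariate be uniform. A classifier $\hat A$ has excess risk $\mu(\hat A\triangle A)/2$. For $\hat A=\{\hat f>1/2\}$, this is at most $8\|\hat f-f\|^2$. The lower bound in Theorem 3 uses only that the law of a response at $x$ is determined by $f(x)$.

Hence, for each fixed $k$, the minimax excess risk in this model is $n^{-\gamma_k}$ up to logarithms. This confirms, for monotone boundaries with constant label noise, the acceleration anticipated by MBM.

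## 6. Conclusions

*Computation.* The designs are explicit for each prior, but the minimax procedures are obtained by duality. We make no claim about their computational cost, and the powers of $L$ have not been optimized.

*A fixed number of stages.* Theorem 2 is an upper bound, and it is sharp for the classes of Theorem 3. We do not claim that it determines $N_k$ for every lattice.

*Other targets.* The general results concern the whole function under squared loss. They do not determine optimal rates for functionals such as a root or a mode.

## Appendix A: Proofs

### A.1. Slices and three lemmas

Fix $\eta\in(0,1]$ and put $J=\lceil7\log(e/\eta)\rceil$. Then $(3/4)^J\le\eta^2$ and $J\ge3+\log_2(1/\eta)$.

Let $\pi$ be a finitely supported prior on a totally bounded lattice $\mathcal F$, and let $g\sim\pi$. Write
$$
V(x)=\operatorname{Var}g(x),\qquad B(\pi)=\int V\,d\mu .
$$
Thus $B(\pi)$ is the Bayes risk of the mean of $\pi$.

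For $0<t<1$, define
$$
M_t=\max_{S\subset\operatorname{supp}\pi,\ \pi(S)\ge t}\ \min_{f\in S}f .
$$
This function belongs to $\mathcal F$. Its value at $x$ is the largest $v$ with $\pi(g(x)\ge v)\ge t$.

Put $q_j=\frac12(\frac34)^j$. For $0\le j<J$, call $(a,b,q)=(M_{q_j},M_{q_{j+1}},q_j)$ an *upper slice*, and call $(M_{1-q_{j+1}},M_{1-q_j},q_j)$ a *lower slice*. An upper slice satisfies, at every $x$,
$$
\pi(g(x)>a(x))\le q\le\tfrac12,\qquad\pi(g(x)\ge b(x))\ge\tfrac34q. \tag{A.1}
$$
A lower slice satisfies (A.1) after the reflection $f\mapsto1-f$, which replaces $(a,b)$ by $(1-b,1-a)$. Arguments about a single slice are therefore given for upper slices only.

The *value* of a slice is the random function $s=\big((g\vee a)\wedge b\big)-a$. Summing over the $2J$ slices gives
$$
g=M_{1-q_J}+\sum s+r,\qquad E\,r(x)^2\le2q_J\le\eta^2. \tag{A.2}
$$
The variance of $g(x)$ is half the mean squared difference of two independent copies. With (A.1), this gives the pointwise bounds
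$$
\operatorname{Var}s\le q(b-a)^2\le\tfrac83V. \tag{A.3}
$$

Say that a slice *fits in height $h$ on $R$*, for a measurable set $R\subset\mathcal X$, if there are $\alpha,\beta\in\mathcal F$ with
$$
\alpha\le\beta\le\alpha+h\ \text{ on }\mathcal X,\qquad\alpha\le a\le b\le\beta\ \text{ on }R .
$$
Mutual information is denoted by $I$.

**Lemma 1.** *Suppose that a slice fits in height $h$ on $R$. There is a finitely valued variable $Z$, generated from $g$ and independent randomness, and a function $\hat s$ determined by $Z$, such that*
$$
I(g;Z)\le2qJ\,H(h,\eta),\qquad E\int_R(s-\hat s)^2\,d\mu\le4J\eta^2 .
$$

*Proof.* A maximal packing of $\{f\in\mathcal F:\alpha\le f\le\beta\}$ is an $\eta$-net of that set, with log-cardinality at most $H(h,\eta)$.

Let $Q=\lceil1/(2q)\rceil$. For $i=1,\dots,J$, let $w_i$ be the maximum of $g$ and $Q-1$ fresh independent copies of $g$. Then $w_i^\circ=(w_i\vee\alpha)\wedge\beta$ belongs to $\mathcal F$. Let $Z_i$ be its nearest net point, with ties broken by a fixed rule, and put $Z=(Z_1,\dots,Z_J)$.

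The variable $Z_i$ is a symmetric function of $Q$ independent and identically distributed inputs. Mutual information is superadditive over independent inputs, so $Q\,I(g;Z_i)\le H(h,\eta)$. The $Z_i$ are independent given $g$, so $I(g;Z)\le\sum_iI(g;Z_i)$. This proves the first bound.

Write $\psi(f)=((f\vee a)\wedge b)-a$, and set $\hat s=\min_i\psi(Z_i)$. At any $x$ we have $\psi(w_i)\ge s$, with equality if all $Q-1$ fresh copies are at most $a(x)$. By (A.1), this event has probability at least $1-(Q-1)q\ge1/2$, independently over $i$. Thus $\min_i\psi(w_i)(x)\ne s(x)$ with probability at most $2^{-J}\le\eta^2$.

On $R$ we have $\psi(w_i^\circ)=\psi(w_i)$, and hence
$$
\big|\hat s-\min_i\psi(w_i)\big|^2\le\sum_i|Z_i-w_i^\circ|^2 .
$$
The integrated mean squared error is therefore at most $2\eta^2+2J\eta^2$. ∎

The next lemma concerns a sample of the following form. Labels $e_1,\dots,e_m$ are drawn independently from a law $\nu$, independently of $(g,Z)$. Given these variables, the responses $W_1,\dots,W_m$ are independent. The law of $W_i$ depends only on $(g,e_i)$ and has mean $p(e_i)\in[0,1]$, where the dependence of $p$ on $g$ is suppressed.

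Let $\iota$ be independent of all this and uniform on $\{0,\dots,m-1\}$. Let $D$ consist of $\iota$ and the first $\iota$ pairs $(e_i,W_i)$.

**Lemma 2.** *Put $v=1/2$ if the $W_i$ lie in $[0,1]$, and $v=1/2+2\sigma^2$ if they are conditionally normal with variance $\sigma^2$. Then*
$$
\int E\big(E[p(e)\mid Z,D]-E[p(e)\mid D]\big)^2\,d\nu(e)\le\frac{v\,I(g;Z)}m .
$$

*Proof.* Let $D_i$ denote the first $i$ pairs. By Hoeffding's lemma, $W_{i+1}$ given $(D_i,e_{i+1})$ is sub-Gaussian with variance factor $v/2$.

If $W$ has this property under $P$, then $(E_{P'}W-E_PW)^2\le v\,\mathrm{KL}(P'\|P)$ for every $P'$ (Boucheron, Lugosi and Massart, 2013, Lemma 4.18). Take $P'$ to be the law given $Z$ as well, and average. The left side of the lemma is then at most
$$
\frac vm\sum_{i<m}I(Z;W_{i+1}\mid D_i,e_{i+1})=\frac vm\,I(Z;D_m)\le\frac vm\,I(Z;g),
$$
by the chain rule and data processing. ∎

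**Lemma 3.** *Let $\mathcal P$ be one of the following families of $k$-stage procedures with $[0,1]$-valued estimates:*

*(i) all those with budget $n$, when $\mathcal X$ is finite;*

*(ii) all those with given stage sizes for which, under every $f\in\mathcal F$, each design point has $\mu$-density at most a given constant, when $\mathcal F$ is totally bounded in $L_2(\mu)$.*

*If every finitely supported prior admits a member of $\mathcal P$ with Bayes risk at most $\varepsilon^2/2$, then some member has maximum risk at most $\varepsilon^2$.*

*Proof.* For any procedure, the chain rule gives
$$
\mathrm{KL}(P_f\|P_{f'})=\frac1{2\sigma^2}\,E_f\sum_i(f-f')^2(X_i), \tag{A.4}
$$
where the $X_i$ are the design points. By Pinsker's inequality, the risk functions of $\mathcal P$ are uniformly equicontinuous. The metric is the uniform one in case (i) and that of $L_2(\mu)$ in case (ii). In both cases $\mathcal F$ is totally bounded in this metric. So there is a finite set $G\subset\mathcal F$ on which every member of $\mathcal P$ comes within $\varepsilon^2/4$ of its maximum risk.

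The risk vectors on $G$ form a convex set, because procedures can be mixed. Suppose this set missed $\{u\in\mathbb R^G:\max u<3\varepsilon^2/4\}$. A separating hyperplane would then give a prior on $G$ for which every Bayes risk is at least $3\varepsilon^2/4$, contrary to the assumption. ∎

### A.2. Proof of Theorem 1

**The lower bound.** Let $f_1,\dots,f_M$, with $M\ge2$, be as in the definition of $H(h,8\varepsilon)$, and let $g$ be uniform on them. Suppose that a procedure with budget $n$ has maximum risk at most $\varepsilon^2$.

By Markov's inequality, the $f_i$ nearest to $\hat f$ differs from $g$ with probability at most $1/16$. Fano's inequality gives
$$
I(g;\text{data})\ge\tfrac{15}{16}\log M-0.24\ge\tfrac12\log M .
$$
Each $f_i$ is uniformly within $h/2$ of $f_*=(\max_if_i+\min_if_i)/2$. By (A.4),
$$
I(g;\text{data})\le\max_i\mathrm{KL}(P_{f_i}\|P_{f_*})\le\frac{nh^2}{8\sigma^2}.
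$$
Hence $n\ge4\sigma^2h^{-2}\log M$, as required.

**One stage on a finite design space.** Let $\mathcal X$ be finite. For $u\in\{2^{-i}:0\le i<J\}$ and $t\in u\mathbb Z\cap[0,1)$, put $\varphi_{u,t}(z)=(z-t)_+\wedge u$. Define
$$
\Phi(\pi)=\sum_{u,t}\int\operatorname{Var}\varphi_{u,t}(g(y))\,d\mu(y).
$$
The term with $u=1$ equals $B(\pi)$. For each $u$ we have $\sum_t(\varphi_{u,t}(z)-\varphi_{u,t}(z'))^2\le(z-z')^2$. Therefore
$$
B(\pi)\le\Phi(\pi)\le JB(\pi). \tag{A.5}
$$
The quantity $\Phi$ is unchanged by the reflection $f\mapsto1-f$.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If $B(\pi)\ge C_0J^5\eta^2$, then one stage of at most $CJ^2\Lambda(\eta)$ observations yields a posterior $\pi'$ with*
$$
E\,\Phi(\pi')\le(1-cJ^{-5})\,\Phi(\pi).
$$

*Proof.* Write $B=B(\pi)$.

*Step 1: choosing a slice.* By (A.2), (A.3) and Cauchy–Schwarz,
$$
B\le3J\Big(\sum_{\text{slices}}\int q(b-a)^2\,d\mu+\eta^2\Big).
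$$
The numbers $q$ sum to at most $4$. Points with $b-a\le\eta$ therefore contribute at most $4\eta^2$ to the sum. For $C_0\ge30$, the remaining points contribute at least $B/(6J)$.

Group these points by the dyadic size of $b-a$. There are $2J$ slices and at most $J$ sizes. We obtain a slice and a number $u=2^{-i}$, with $i<J$, such that
$$
R=\{y:\ 2u<b(y)-a(y)\le4u,\ \ b(y)-a(y)>\eta\}
$$
satisfies $qu^2\mu(R)\ge B/(192J^3)$. By reflection, we may assume that it is an upper slice.

*Step 2: finding informative points.* For $y\in R$, define two members of $\mathcal F$ by a pointwise maximum and minimum:
$$
\alpha_y=\max\{f\in\operatorname{supp}\pi:f(y)\le a(y)\},\qquad\beta_y=\min\{f\in\operatorname{supp}\pi:f(y)\ge b(y)\}.
$$
Both families are nonempty by (A.1). Define the gap of an ordered pair by
$$
\Gamma(y,y')=\max_{x\in\mathcal X}\big(\beta_y(x)-\alpha_{y'}(x)\big).
$$
Taking $x=y$ shows that $\Gamma(y,y)>\eta$.

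Start with the restriction of $\mu$ to $R$, and repeat the following operation. Among the points with positive remaining mass, choose an ordered pair with the largest gap, allowing $y=y'$. Give the pair a weight equal to the smaller of the two remaining masses. Subtract this weight from each of the two points, only once if they coincide.

Each operation exhausts a point, so the process ends. The weights total at least $\mu(R)/2$, and all chosen gaps lie in $(\eta,1]$. Hence, for some dyadic $h\le1$, the chosen pairs with gaps in $(h/2,h]$ have total weight $\omega\ge\mu(R)/(2J)$. In particular,
$$
\omega qu^2\ge\frac B{384J^4}. \tag{A.6}
$$

Let $\nu$ be the normalized weight on these pairs, and let $R'$ be the set of points that occur in them. The first marginal of $\omega\nu$ is dominated by the restriction of $\mu$ to $R'$.

All points of $R'$ had positive mass when the first of these pairs was chosen. Thus $\Gamma\le h$ on $R'\times R'$. It follows that the slice fits in height $h$ on $R'$, with
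$$
\alpha=\min_{y\in R'}\alpha_y,\qquad\beta=\alpha\vee\max_{y\in R'}\beta_y .
$$
Write $H=H(h,\eta)$, and take $Z$ and $\hat s$ from Lemma 1.

*Step 3: the design.* Draw $m=1+\lfloor900JH\rfloor$ independent pairs from $\nu$. For a pair $e=(y,y')$, choose a point $x$ attaining $\Gamma(y,y')$, and observe $\lceil CJ/h^2\rceil$ responses there. Let $W$ indicate whether their average exceeds the midpoint of $\alpha_{y'}(x)$ and $\beta_y(x)$. Put $p=p(e)=P(W=1\mid g,e)$.

Both values are more than $h/4$ from their midpoint, and $\log(16/q)=O(J)$. For suitable $C$, the normal tail bound therefore gives
$$
p\ge1-\frac q{16}\ \text{ if }g(y)\ge b(y),\qquad p\le\frac q{16}\ \text{ if }g(y')\le a(y').
$$

Since $b(y)-a(y)>2u$, we can choose $t=t(y)\in u\mathbb Z$ with $[t,t+u]\subset[a(y),b(y)]$. Put
$$
U=u^{-1}\varphi_{u,t}(g(y)),\qquad\hat U=u^{-1}\varphi_{u,t}\big(a(y)+\hat s(y)\big).
$$
Then $|U-\hat U|\le|s(y)-\hat s(y)|/u$. Also, $U=1$ when $g(y)\ge b(y)$, and $U=0$ when $g(y)\le a(y)$. By (A.1), for each fixed pair,
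$$
EU\le q,\qquad Ep\le\tfrac{17}{16}q,\qquad\operatorname{Cov}(U,p)\ge\tfrac34\cdot\tfrac{31}{32}\,q-\tfrac{17}{32}\,q\ge\frac q6 .
$$

*Step 4: the gain.* Define $D$ from the pairs and the bits $W$, as in Lemma 2. For each fixed $e$,
$$
\begin{aligned}
\operatorname{Cov}(U,p)={}&\operatorname{Cov}\big(E[U\mid D],p\big)+E\big[U\,(E[p\mid Z,D]-E[p\mid D])\big]\\
&+E\big[(U-\hat U)(p-E[p\mid Z,D])\big].
\end{aligned}
$$
The last term uses that $\hat U$ is a function of $Z$.

Both $EU^2$ and $Ep^2$ are at most $2q$. Integrate the identity over $\nu$, and apply Cauchy–Schwarz and Lemmas 1 and 2. This gives
$$
\frac{\sqrt q}{6\sqrt2}\le\Big(\int\operatorname{Var}E[U\mid D]\,d\nu\Big)^{1/2}+\Big(\frac{qJH}m\Big)^{1/2}+\Big(\frac{4J\eta^2}{\omega u^2}\Big)^{1/2}.
$$
The second term is at most $\sqrt q/30$ by the choice of $m$. By (A.6), so is the third if $C_0=900\cdot1536$. Consequently,
$$
\int\operatorname{Var}E[U\mid D]\,d\nu\ge\frac q{400}. \tag{A.7}
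$$

If $H$ were zero, then $m=1$ and $D$ would be constant, contradicting (A.7). Thus $H\ge\log2$, and the stage uses at most $CJ^2H/h^2\le CJ^2\Lambda(\eta)$ observations.

By the law of total variance, each term of $\Phi$ decreases in expectation by the variance of the corresponding posterior mean. The variable $D$ is a randomized function of the full data, so conditioning on the full data gives at least the variance in (A.7). Keep only the terms $(u,t(y))$, and use the bound on the first marginal of $\omega\nu$. Then
$$
\Phi(\pi)-E\,\Phi(\pi')\ge\frac{\omega u^2q}{400}.
$$
The proposition follows from (A.5) and (A.6). ∎

**The upper bound in case (a).** Take $\eta=\varepsilon/(C_1L^3)$. Since $J\le8(4L+\log C_1)$, a large constant $C_1$ ensures $(C_0+1)J^5\eta^2\le\varepsilon^2/2$.

Start from any finitely supported prior, and apply Proposition 1 to the successive posteriors $\pi_j$. Stop sampling as soon as $B(\pi_j)<C_0J^5\eta^2$. The expectation of
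$$
\Phi(\pi_j)\,1\big[B(\pi_j)\ge C_0J^5\eta^2\big]
$$
starts at most at $J$, and it contracts by the factor $1-cJ^{-5}$ at each stage. After $k=\lceil CJ^6\rceil$ stages it is at most $\eta^2$.

The posterior mean then has Bayes risk at most $\varepsilon^2/2$, and the budget is at most $CJ^8\Lambda(\eta)$. Lemma 3(i) completes this case.

**The upper bound in case (b).** Let $\eta$ be the value used in case (a) for accuracy $\varepsilon/4$. The class $\{(f-f')^2:f,f'\in\mathcal F\}$ has finite $L_1(\mu)$ bracketing numbers, so it is Glivenko–Cantelli (van der Vaart and Wellner, 1996, Theorem 2.4.1). Hence there is a finitely supported probability measure $\mu_0$ whose $L_2$ norm satisfies
$$
\big|\,\|f-f'\|_0-\|f-f'\|\,\big|\le\eta/4\qquad(f,f'\in\mathcal F).
$$

Fix $h$, and let $M=1+e^{H(h,\eta/2)}$, which is a finite integer. For each finite set $\mathcal X_0\supset\operatorname{supp}\mu_0$, consider
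$$
\big\{(f_1,\dots,f_M)\in\mathcal F^M:\ \|f_i-f_j\|_0\ge\eta,\ \ \max_{\mathcal X_0}|f_i-f_j|\le h\ \ (i\ne j)\big\}.
$$
These sets are compact in the product topology, and they decrease as $\mathcal X_0$ grows. Their intersection is empty by the definition of $H(h,\eta/2)$. So one of them is empty.

Choose one finite $\mathcal X_0$ that works for all dyadic $h\in[\eta,1]$. Let $\Lambda^0$ be the function $\Lambda$ for the restriction of $\mathcal F$ to $(\mathcal X_0,\mu_0)$. Rounding heights up to dyadic values gives $\Lambda^0(\eta)\le4\Lambda(\eta/2)$.

Case (a) now provides an estimate $\tilde f$ with $E\|\tilde f-f\|_0^2\le\varepsilon^2/16$, within the stated budget and number of stages. Fix a finite $\eta/4$-net of $\mathcal F$ in $\|\cdot\|_0$, and let $\hat f$ be its member nearest to $\tilde f$. Then $\|\hat f-f\|\le2\|\tilde f-f\|_0+\eta/2$, so the risk is at most $\varepsilon^2$. ∎

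### A.3. Proof of Theorem 2

**Proposition 2.** *Assume (T), and let $\eta\le\delta\le1$. Draw $m\ge1$ design points independently from*
$$
d\nu=\frac{V+\delta^2}{B(\pi)+\delta^2}\,d\mu .
$$
*The resulting posterior $\pi'$ satisfies*
$$
E\,B(\pi')\le CJ^4\Big\{\frac{(B(\pi)+\delta^2)\,\Lambda_\delta(\eta)}m+\eta^2\Big\}.
$$

*Proof.* Consider the heights $\min(1,2^i\delta)$ for $i\ge0$. There are at most $J$ of them. For each slice, partition $\mathcal X$ into sets $R_h$ according to the least such height $h$ with $b-a\le h$.

By (T), the slice fits in height $h$ on $R_h$. On that set, either $h=\delta$ or $b-a>h/2$. So (A.3) gives
$$
V+\delta^2\ge qh^2/11\qquad\text{on }R_h. \tag{A.8}
$$

For each slice and height, take $Z$ and $\hat s$ from Lemma 1. Define $D$ as in Lemma 2, with the design points as labels, and use a subscript $D$ for conditioning on it. For $x\in R_h$, put
$$
A_s(x)^2=E_D\big(E[g(x)\mid Z,D]-E_Dg(x)\big)^2,\qquad T_s(x)^2=E_D\big(s(x)-\hat s(x)\big)^2 .
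$$
Lemmas 1 and 2 and (A.8) imply
$$
E\int_{R_h}A_s^2\,d\mu\le CJ\,\frac{B(\pi)+\delta^2}m\,\frac{H(h,\eta)}{h^2},\qquad E\int_{R_h}T_s^2\,d\mu\le4J\eta^2. \tag{A.9}
$$
In the first bound, the factor $q$ gained in Lemma 1 cancels the factor $1/q$ from (A.8).

At a fixed $x\in R_h$, orthogonality gives
$$
\operatorname{Cov}_D(g,s)=E_D\big[(E[g\mid Z,D]-E_Dg)(s-E_Ds)\big]+E_D\big[(g-E[g\mid Z,D])(s-\hat s)\big].
$$
Since $s(x)$ is a $1$-Lipschitz function of $g(x)$, we have $\operatorname{Var}_Ds\le\operatorname{Var}_Dg$. Therefore
$$
\operatorname{Cov}_D(g,s)\le(\operatorname{Var}_Dg)^{1/2}(A_s+T_s).
$$
By (A.2), $\operatorname{Var}_Dg=\sum_s\operatorname{Cov}_D(g,s)+\operatorname{Cov}_D(g,r)$. It follows that
$$
(\operatorname{Var}_Dg)^{1/2}\le\sum_s(A_s+T_s)+(E_Dr^2)^{1/2}.
$$
Squaring costs a factor $4J+1$ by Cauchy–Schwarz. Now integrate, and sum (A.9) over the at most $2J^2$ pairs of a slice and a height. This bounds $E\int\operatorname{Var}_Dg\,d\mu$ by the stated quantity. Conditioning on the full data can only reduce the expected variance. ∎

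To prove the theorem, start from a finitely supported prior $\pi_0$. At stage $j$, apply Proposition 2 to the current posterior, with $\delta=\varepsilon_{j-1}$ and $\eta=\varepsilon_j/(C_1L^2)$.

Since $J\le8(3L+\log C_1)$, the term $CJ^4\eta^2$ is at most $\varepsilon_j^2/4$ for large $C_1$. The bound is affine in $B(\pi)$, and $B(\pi_0)\le1/4$. With the stated stage sizes, induction therefore gives $E\,B(\pi_j)\le\varepsilon_j^2/2$.

All design densities are at most $2/\varepsilon^2$, so Lemma 3(ii) applies. The last assertion of the theorem follows by taking $\varepsilon_j=\varepsilon^{j/k}$. ∎

### A.4. Proof of Theorem 3

In this section, constants may also depend on $d$ and $k$.

**The upper bound.** We use a level-set count. For the unlocalized entropy of $\mathcal M_d$, see Gao and Wellner (2007).

Record a monotone set at the vertices of the grid with mesh $1/l$. Each of the $(l+1)^{d-2}$ planar sections is a staircase, so there are at most $\exp(Cl^{d-1})$ records. A record determines the set except in cubes whose lowest and highest vertices disagree. Each diagonal of cubes contains at most one such cube, so their total volume is at most $d/l$.

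Taking $l=\lceil d/\eta^2\rceil$ gives $\Lambda(\eta)=H(1,\eta)\le C\eta^{-2(d-1)}$ for $\mathcal S_d$.

For $\mathcal M_d$, fix $h\in(\eta,1]$. For each dyadic $u\in(\eta/4,h]$, record the sets $\{f\ge t\}$ for $t=u,2u,\dots,1$, using $l_u=\lceil8dJu/\eta^2\rceil$. Two functions with the same records differ by less than $u$ outside a set of volume $d/(ul_u)$. If they are also uniformly within $h$ of each other, their squared distance is at most
$$
\frac{\eta^2}4+\sum_u(2u)^2\frac d{ul_u}\le\eta^2 .
$$
Thus, for $d\ge4$,
$$
H(h,\eta)\le C\sum_uu^{-1}l_u^{d-1}\le Ch^{d-2}(J/\eta^2)^{d-1},\qquad\Lambda(\eta)\le C(J/\eta^2)^{d-1}.
$$

For either class, apply Theorem 2 with $\varepsilon_j=\varepsilon^{\gamma_j/\gamma_k}$. Since $d\gamma_j=1+\gamma_{j-1}$, we have $\varepsilon_{j-1}^2\varepsilon_j^{-2d}=\varepsilon^{-2/\gamma_k}$. This proves the upper bound.

**The lower bound.** It suffices to show that every $k$-stage procedure with budget $n\ge1$ has maximum risk at least $cn^{-\gamma_k}$ over $\mathcal S_d$.

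Put $w_0=1$. Let $l_j$ be the least positive integer for which $w_j=w_{j-1}/l_j$ satisfies
$$
d^k\,n\,w_j^d/w_{j-1}\le1/(2k). \tag{A.10}
$$
Either $w_j=w_{j-1}$ or $w_j\ge c(w_{j-1}/n)^{1/d}$. By induction, $w_j\ge cn^{-\gamma_j}$.

Partition $[0,1)^d$ into nested half-open cubes, with side $w_j$ at level $j$. Attach to each cube of level $j-1<k$ an independent threshold, uniform on $\{0,\dots,d(l_j-1)\}$. Attach an independent fair bit to each cube of level $k$.

Define a random function $f$ as follows. The cube of level zero is *active*. Index the children of an active cube of level $j-1$ by $\{0,\dots,l_j-1\}^d$, and compare the sum of each index with the threshold of the parent.

- If the sum is smaller, set $f=0$ on the child.
- If the sum is larger, set $f=1$ on the child.
- If they are equal, the child is active.

On an active cube of level $k$, let $f$ equal its bit. Set $f=1$ on $[0,1]^d\setminus[0,1)^d$.

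If $x\le y$ lie in different children of a cube, then the index sum of $y$ is strictly larger. Hence $f\in\mathcal S_d$. Every cube of level $j$ is active with the same probability $p_j\ge d^{-j}w_j$.

Let $X$ be an independent uniform point, and let $K_j$ be the cube of level $j$ containing it. Let $P'$ denote probability conditional on $K_k$ being active. The point $X$ is still uniform under $P'$. Let $E_j$ be the event that, for every $i\le j$, no point of stage $i$ falls in $K_i$. On $E_j$, no point of the first $j$ stages falls in $K_j$.

Fix $K_{j-1}=K$, and let $m_j(K)$ be the number of points of stage $j$ in $K$. Run the procedure a second time, with the same noise and randomization, but with $f$ replaced by zero on $K$. The two runs agree until a response from $K$ is observed. So $E_{j-1}$ occurs in both runs or in neither, and on this event they choose the same points at stage $j$.

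It follows that $E_{j-1}$, and the points of stage $j$ on that event, do not depend on the variables attached to $K$ and its descendants. Nor do they depend on the position of $X$ within $K$. Therefore
$$
P'(E_{j-1}\setminus E_j\mid K_{j-1}=K)\le l_j^{-d}\,E[m_j(K)\mid K\text{ active}]\le\frac{E\,m_j(K)}{l_j^d\,p_{j-1}} .
$$
Average over $K$, and use $\sum_Km_j(K)\le n$ and (A.10). This gives
$$
P'(E_{j-1}\setminus E_j)\le\frac{nw_j^d}{p_{j-1}}\le\frac1{2k}.
$$
Hence $P'(E_k)\ge1/2$.

By the same coupling, neither $E_k$ nor the estimate on $E_k$ depends on the bit of $K_k$. The conditional mean squared error at $X$ is then at least $1/4$. The Bayes risk is therefore at least $p_k/8\ge cn^{-\gamma_k}$. ∎
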